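# An accelerated global rate for a nonmonotone BFGS method with second-order correction for convex minimax problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax problem; Damped BFGS update; Second-order correction; Nonmonotone curvilinear search; Accelerated convergence

**Abstract.** Second-order corrections and damped BFGS updates are used in minimax algorithms for their local effect. We show that, suitably coupled, they also give Nesterov's global rate without any momentum step. We study a modification of an algorithm of Wang and Wang in which the multipliers of the correction subproblem define the BFGS update. The functions are assumed convex with Lipschitz gradients, a bound on the Lipschitz constant is known, and the initial level set is compact. If the functions have five continuous derivatives, the error after $N$ iterations is $O(N^{-2})$. The constant has no explicit dependence on the number of variables or functions, and no nondegeneracy condition or bound on the matrices is assumed. With four, three or two continuous derivatives we obtain $O(N^{-2}\log^3N)$, $O(N^{-3/2})$ and $O(N^{-1})$. For $C^3$ functions the convergence is also Q-superlinear when the optimal multiplier is unique and the Hessian of the Lagrangian is positive definite.

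## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbf R^n}F(x)=\max_{1\le i\le p}f_i(x),\tag{1.1}$$

where the functions $f_i$ are smooth and convex.

Han [2] applied sequential quadratic programming (SQP) to minimax problems. Because $F$ is nonsmooth, unit steps may be rejected near a solution. Fletcher [3] introduced a second-order correction against this Maratos effect, Yuan [4] proved its superlinear convergence, and Zhou and Tits [5] combined it with a nonmonotone search. The algorithm of Wang and Wang [1] computes a correction at every iteration, uses the averaged reference value of Zhang and Hager [6], and updates its matrices by Powell's damped BFGS formula [7]. Its analysis assumes that these matrices are uniformly bounded and positive definite, and gives no global rate.

For convex problems, Nesterov [8, Section 2.3] solves (1.1) at the rate $O(N^{-2})$ by extrapolation, assuming only Lipschitz gradients. For proximal quasi-Newton methods with uniformly bounded and positive definite matrices, Scheinberg and Tang [9] proved the rate $O(N^{-1})$. Ghanbari and Scheinberg [10] added extrapolation and observed little practical benefit.

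The BFGS update itself is best understood for one smooth function. Powell [11] proved convergence in the convex case, Jin et al. [12] obtained explicit rates under strong convexity, and Ding et al. [13] obtained sublinear rates without it. The closest result to ours is reported by Tyurin et al. [14, Table 17]. There, BFGS with an Armijo–Wolfe search needs $O(\varepsilon^{-1/2})$ iterations for a single smooth convex function $h(Ax)$ that grows quadratically in $\|A(x-x^*)\|$.

In this paper we ask whether the correction and the damped update in [1] can produce the rate $O(N^{-2})$ for a maximum of functions with unrelated Hessians. The difficulty is specific to the maximum. A step can be rejected because of a function whose SQP multiplier is zero, and the usual update never sees the curvature of that function. Putting its whole curvature into the matrix, however, may obstruct later steps towards the solution.

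We resolve this with the multipliers of the correction subproblem, which play no role in [1]. Their Lagrangian has enough curvature along the step to account for every rejection (Lemma 2.1). It also contributes little curvature in the direction of the solution (Lemma 3.4). For $C^5$ functions with Lipschitz gradients and a compact level set, this gives the rate $O(N^{-2})$ with no growth condition or composite structure. To our knowledge, such a rate was not known for a BFGS-based SQP method on this class. The result concerns a modified algorithm, with the changes listed in Remark 2.1. We do not claim it for the original algorithm of [1].

Several tools are borrowed. Measuring the distance to the solution in the current metric goes back to Shor's space dilation methods [15]. The determinant and trace arguments follow Powell [11] and Byrd and Nocedal [16]. Damping of excessive curvature was studied by Al-Baali [17].

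Section 2 states the algorithm, Section 3 proves the global and local rates, Section 4 gives examples, and Section 5 concludes.

We write $f=(f_1,\dots,f_p)^T$, $J(x)$ for its Jacobian, $J_k=J(x_k)$ and $F_k=F(x_k)$. The largest component of a vector $z$ is $\max z$, and all multipliers lie in the unit simplex of $\mathbf R^p$. The norm $\|\cdot\|$ is Euclidean, and $\|s\|_B^2=\langle s,Bs\rangle$.

## 2. Algorithm

The algorithm has a parameter $\sigma>0$. The following assumption holds throughout.

**Assumption 2.1.** Each $f_i$ is convex, $\nabla f_i$ is $L$-Lipschitz on $\mathbf R^n$, and $\sigma\ge3L$.

Any convex function $h$ with $L$-Lipschitz gradient satisfies [8, Theorem 2.1.5]

$$\begin{aligned}\|\nabla h(x+s)-\nabla h(x)\|^2&\le2L\big(h(x+s)-h(x)-\langle\nabla h(x),s\rangle\big),\\ \|\nabla h(x+s)-\nabla h(x)\|^2&\le L\langle\nabla h(x+s)-\nabla h(x),s\rangle.\end{aligned}\tag{2.1}$$

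At $x_k$, put

$$\ell_k(s)=f(x_k)+J_ks,\qquad r_k(s)=f(x_k+s)-\ell_k(s)\ge0.$$

Given $B_k\succ0$, the direction $d_k$ minimizes $\max\ell_k(d)+\frac12\|d\|_{B_k}^2$. It has a multiplier $\lambda_k$ with

$$J_k^T\lambda_k+B_kd_k=0,\qquad\lambda_k^T\ell_k(d_k)=\max\ell_k(d_k).\tag{2.2}$$

We set

$$a_k=\|d_k\|_{B_k}^2,\qquad\pi_k=F_k-\max\ell_k(d_k)=F_k-\lambda_k^Tf(x_k)+a_k\ge a_k.\tag{2.3}$$

The correction $v$ of a trial step $s$ solves

$$\min_v\ \max\Big(\ell_k(s+v)+\tfrac32r_k(s)\Big)+\tfrac12\|s+v\|_{B_k}^2+\tfrac\sigma2\|v\|^2.\tag{2.4}$$

Its multiplier $\mu$ is supported on the indices that attain the maximum, and

$$J_k^T\mu+B_k(s+v)+\sigma v=0.\tag{2.5}$$

Both subproblems are equivalent to convex quadratic programs. We abbreviate $|v|_k^2=\|v\|_{B_k}^2+\sigma\|v\|^2$.

**Algorithm 2.1.**

**Step 0.** Choose $x_0$, $\beta\in(0,\frac14)$, $\theta\in(0,1)$ and $\eta_{\max}\in[0,1)$. Set $C_0=F_0$, $Q_0=1$, $B_0=\sigma I$, $k=0$.

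**Step 1.** Compute $d_k$. If $d_k=0$, stop.

**Step 2.** For $t=1,\theta,\theta^2,\dots$, solve (2.4) with $s=td_k$, until

$$F(x_k+td_k+v)\le C_k-\beta\big(ta_k+|v|_k^2\big).\tag{2.6}$$

Call the accepted values $t_k$ and $\tilde d_k$, and set $x_{k+1}=x_k+t_kd_k+\tilde d_k$.

**Step 3.** Set $\tau_k=\min\{1,t_k/\theta\}$ and $s_k=\tau_kd_k$. This is the last rejected trial step, or $d_k$ if none was rejected. Let $v_k,\mu_k$ be its correction and multiplier, and compute

$$y_k=\big(J(x_k+s_k)-J_k\big)^T\mu_k,\qquad\omega_k=\langle y_k,s_k\rangle,\qquad\kappa_k=\min\{1,10\tau_ka_k/\omega_k\},$$

with $\kappa_k=1$ if $\omega_k=0$.

**Step 4.** Let $z_k=\xi_k\kappa_ky_k+(1-\xi_k)B_ks_k$, where $\xi_k$ is the largest number in $[0,1]$ for which $\langle z_k,s_k\rangle\ge0.2\|s_k\|_{B_k}^2$. Set

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{\|s_k\|_{B_k}^2}+\frac{z_kz_k^T}{\langle z_k,s_k\rangle}.$$

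**Step 5.** With any $\eta_k\in[0,\eta_{\max}]$, set $Q_{k+1}=\eta_kQ_k+1$ and $C_{k+1}=(\eta_kQ_kC_k+F_{k+1})/Q_{k+1}$. Increase $k$ and return to Step 1.

**Remark 2.1.** The algorithm differs from that of [1] in four ways.

1. There is no trust region, and $B_0$ is scaled by $\sigma$.
2. The correction in [1] has weight $1$ instead of $\frac32$ and no term $\frac\sigma2\|v\|^2$.
3. The correction is recomputed at each trial and enters the test (2.6).
4. Powell's formula is applied to the pair $(s_k,\kappa_ky_k)$.

An iteration needs one Jacobian and one further gradient of the scalar function $\mu_k^Tf$. The trials need no new derivatives.

**Lemma 2.1.** *Suppose that $B_k\succ0$, $F_k\le C_k$ and $s=td_k$ with $0<t\le1$. Let $v,\mu$ be given by (2.4), and put*

$$\chi=F_k-\mu^T\ell_k(s),\qquad\omega=\big\langle(J(x_k+s)-J_k)^T\mu,s\big\rangle.$$

*Then $\chi\ge t\pi_k\ge ta_k\ge\|s\|_{B_k}^2$, and*

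$$F(x_k+s+v)\le F_k-\chi+\tfrac32\mu^Tr_k(s)-\langle s,B_kv\rangle-\|v\|_{B_k}^2-\tfrac\sigma2\|v\|^2,\tag{2.7}$$

$$\chi+|v|_k^2\le2\big(F_k-F(x_k+s+v)\big)+3\omega.\tag{2.8}$$

*If (2.6) fails, then $\chi+|v|_k^2<6\omega$.*

**Proof.** Convexity gives $\max\ell_k(td_k)\le F_k-t\pi_k$, which proves the first assertion.

Write $r=r_k(s)$. By the Lipschitz condition and (2.1),

$$\begin{aligned}f_i(x_k+s+v)&\le f_i(x_k+s)+\langle\nabla f_i(x_k),v\rangle+\sqrt{2Lr_i}\,\|v\|+\tfrac L2\|v\|^2\\&\le\ell_{k,i}(s+v)+\tfrac32r_i+\tfrac{3L}2\|v\|^2.\end{aligned}$$

The maximum of the last expression over $i$ equals its average with weights $\mu$. Substituting (2.5) and using $3L\le\sigma$ gives (2.7).

Next, $-\langle s,B_kv\rangle\le\frac12\chi+\frac12\|v\|_{B_k}^2$, and $\mu^Tr\le\omega$ by convexity. This gives (2.8). If (2.6) fails, then $F_k-F(x_k+s+v)<\frac14(\chi+|v|_k^2)$, and the last assertion follows from (2.8). □

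Put $Y_k=\kappa_ky_ky_k^T/\omega_k$. If $\omega_k=0$, then $y_k=0$ by (2.1), and we put $Y_k=0$. Also let

$$\rho_k=\max\{0.2,\ \kappa_k\omega_k/\|s_k\|_{B_k}^2\}.$$

**Lemma 2.2.** *Suppose that $B_k\succ0$ and $d_k\ne0$. Then $B_{k+1}\succ0$, $\xi_k\ge0.8$, $\operatorname{tr}Y_k\le L$, and*

$$B_{k+1}\preceq B_k-\xi_k\frac{B_kd_kd_k^TB_k}{a_k}+\xi_kY_k,\tag{2.9}$$

$$\det B_{k+1}=\rho_k\det B_k,\qquad\|s_k\|_{B_{k+1}}^2\le10\tau_ka_k.\tag{2.10}$$

**Proof.** Since $\omega_k\ge0$, the value $\xi=0.8$ is admissible in Step 4. The choice of $\xi_k$ gives

$$\langle z_k,s_k\rangle=\rho_k\|s_k\|_{B_k}^2\in(0,10\tau_ka_k].$$

Positive definiteness and (2.10) now follow from the standard BFGS identities. The trace bound follows from (2.1), applied to $\mu_k^Tf$.

For every $w$, the Cauchy–Schwarz inequality gives

$$\langle z_k,w\rangle^2\le\langle z_k,s_k\rangle\Big(\xi_k\langle w,Y_kw\rangle+(1-\xi_k)\frac{\langle B_ks_k,w\rangle^2}{\|s_k\|_{B_k}^2}\Big).$$

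As $s_k$ is a multiple of $d_k$, this proves (2.9). □

**Theorem 2.1.** *Under Assumption 2.1, Algorithm 2.1 is well defined. If it stops at $x_k$, then $x_k$ solves (1.1).*

**Proof.** Suppose that $B_k\succ0$, $F_k\le C_k$ and $d_k\ne0$. By Lemma 2.1, a rejected $t$ satisfies $ta_k<6Lt^2\|d_k\|^2$. Hence Step 2 is finite. Then $F_{k+1}\le C_{k+1}\le C_k$ and $B_{k+1}\succ0$, so induction applies. If $d_k=0$, then (2.2) gives $0\in\partial F(x_k)$. □

## 3. Convergence analysis

We add two assumptions on the problem.

**Assumption 3.1.** The set $\{x:F(x)\le F_0\}$ is compact, with diameter $D$.

**Assumption 3.2.** Each $f_i$ is of class $C^q$, where $q\in\{2,3,4,5\}$.

Fix a solution $x^*$, and put $F_*=F(x^*)$ and $R=D+\sqrt{(F_0-F_*)/\sigma}$. Let $M$ bound the absolute $q$th directional derivatives of all $f_i$, along unit vectors, on the ball $\|x-x^*\|\le2R/(\theta\sqrt\beta)$. Define

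$$\Lambda=\sigma R^2+MR^q,\qquad e_k=x_k-x^*,\qquad E_k=C_k-F_*,\qquad\Gamma_k=C_k-F_{k+1}.$$

We write $\chi_k$ for the value of $\chi$ at the trial step $s_k$, and $\Omega_k=\Gamma_k+\omega_k$. The notation $X\lesssim X'$ means $X\le cX'$ with $c$ depending only on $\beta$, $\theta$ and $\eta_{\max}$.

**Lemma 3.1.** *The sequence $E_k$ is nonincreasing, $0<\Gamma_k\le E_k\le\Lambda$, and*

$$\sum_{j\ge k}\Gamma_j\lesssim E_k,\qquad0\le C_{k+1}-F_{k+1}\le\Gamma_k,\tag{3.1}$$

$$\tau_ka_k+|\tilde d_k|_k^2\lesssim\Gamma_k,\qquad\chi_k+|v_k|_k^2\le6\Omega_k,\qquad\kappa_k\Omega_k\lesssim\Gamma_k.\tag{3.2}$$

*Moreover, $\|e_k\|\le D$ and $\|s_k\|\le R/(\theta\sqrt\beta)$.*

**Proof.** We have $C_{k+1}=C_k-\Gamma_k/Q_{k+1}$, $1\le Q_{k+1}\le1/(1-\eta_{\max})$ and $E_0\le\sigma R^2$. This gives the first assertions and (3.1), and shows that all iterates lie in the level set.

The first bound in (3.2) follows from (2.6) and $\tau_k\le t_k/\theta$. The second follows from (2.8) if $t_k=1$, and from the last assertion of Lemma 2.1 otherwise. The third follows from $\kappa_k\omega_k\le10\tau_ka_k$.

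Finally, $\beta\sigma\|\tilde d_k\|^2\le E_0$, so $\|t_kd_k\|\le D+\|\tilde d_k\|\le R/\sqrt\beta$. □

Call an index $k$ *good* if $\rho_k\le9$.

**Lemma 3.2.** *Suppose that $N$ iterations have been performed. Then:*

1. *At least half of the indices $0,\dots,N-1$ are good.*
2. *For every good index, $\pi_k\lesssim\Gamma_k$.*
3. *The total number of trials is at most $\big(2+\ln8/\ln(1/\theta)\big)N$, which is $5N$ for $\theta=\frac12$.*

**Proof.** By (2.9), $B_N\preceq\sigma I+\sum_{k<N}Y_k$. The sum is positive semidefinite, with rank at most $N$ and trace at most $NL$. By the arithmetic–geometric mean inequality,

$$\prod_{k<N}\rho_k=\det(B_N/\sigma)\le(1+L/\sigma)^N\le(4/3)^N.\tag{3.3}$$

Since $\rho_k\ge0.2$ and $9\cdot0.2>(4/3)^2$, assertion 1 follows.

We next show that $\rho_k\ge1/(6\tau_k)$. This is clear if $t_k=1$. Otherwise $\omega_k>\tau_ka_k/6$ by Lemma 2.1, so $\kappa_k\omega_k>\tau_ka_k/6$, and we divide by $\tau_k^2a_k$.

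For a good index this gives $\tau_k\ge1/54$. Also $\kappa_k=1$, because $\kappa_k<1$ implies $\rho_k=10/\tau_k\ge10$. Hence $\pi_k\le54\chi_k\lesssim\Gamma_k$ by (3.2), which is assertion 2.

Finally, (3.3) gives $\prod_{k<N}\tau_k^{-1}\le8^N$. Iteration $k$ makes at most $2+\ln(1/\tau_k)/\ln(1/\theta)$ trials, which proves assertion 3. □

The higher derivatives enter the global analysis only through the following elementary inequality of Landau–Kolmogorov type.

**Lemma 3.3.** *Suppose that $\varphi\in C^q[0,1]$ is convex, $|\varphi^{(q)}|\le A$ and $\varphi(1)-\varphi(0)-\varphi'(0)\le b$, where $A,b>0$. Then*

$$\varphi''(0)\lesssim b+A^{1/(q-1)}b^{(q-2)/(q-1)}.$$

**Proof.** The case $q=2$ is immediate. Let $q\ge3$ and $0<h\le\frac12$. Since $\varphi''\ge0$ and $\int_0^1(1-t)\varphi''(t)\,dt\le b$, we have $\int_0^h\varphi''\le2b$.

Let $\phi$ be the Taylor polynomial of $\varphi''$ at $0$ of degree $q-3$. Then $|\varphi''-\phi|\le Ah^{q-2}$ on $[0,h]$. Equivalence of norms on polynomials of degree at most two gives, after rescaling,

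$$\varphi''(0)=\phi(0)\lesssim\frac1h\int_0^h|\phi|\le\frac{2b}h+Ah^{q-2}.$$

Take $h=\min\{\frac12,(b/A)^{1/(q-1)}\}$. □

The next lemma is the main step. Define

$$U_k=\Lambda+\|e_k\|_{B_k}^2,\qquad Z_k=\frac{\langle B_kd_k,e_k\rangle^2}{a_k},\qquad\nu=\frac{q-2}{2(q-1)}.$$

**Lemma 3.4.** *For every iteration,*

$$U_{k+1}-U_k+0.8Z_k\lesssim(\Gamma_kU_k)^{1/2}+\Lambda^{1-2\nu}(\Gamma_kU_k)^\nu.\tag{3.4}$$

**Proof.** We omit the index $k$ and write $B_+=B_{k+1}$. Note that $\Gamma\le\Lambda\le U$.

*(a) The change of the point.* By (2.9), $B_+\preceq B+LI$. Thus $\|e\|_{B_+}^2\le U$ and $\|\tilde d\|_{B_+}\le|\tilde d|$. Together with (2.10) and (3.2), this gives $\|x_{k+1}-x_k\|_{B_+}\lesssim\sqrt\Gamma$. Therefore

$$\|e_{k+1}\|_{B_+}^2-\|e\|_{B_+}^2\lesssim\sqrt{\Gamma U}.$$

By (2.9) again,

$$\|e\|_{B_+}^2\le\|e\|_B^2-0.8Z+\langle e,Ye\rangle.$$

It remains to bound $\langle e,Ye\rangle$ by the right side of (3.4).

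*(b) The linearization error of the Lagrangian at $x^*$.* Let $\mathcal L=\mu^Tf$. For $0\le u\le1$, put

$$x(u)=x+us,\qquad e(u)=e+us,\qquad y(u)=\nabla\mathcal L(x(u))-\nabla\mathcal L(x),$$

$$b(u)=\mathcal L(x^*)-\mathcal L(x(u))+\langle\nabla\mathcal L(x(u)),e(u)\rangle.$$

We have $\mathcal L(x^*)\le F(x)$ and $\mathcal L(x(u))\ge\mathcal L(x)+u\langle J^T\mu,s\rangle$. Also $F(x)-\mathcal L(x)=\chi+\langle J^T\mu,s\rangle$. Hence

$$b(u)\le\chi+\langle J^T\mu,e+s\rangle+\langle y(u),e+us\rangle.$$

By convexity, $\langle y(u),us\rangle\le\omega$, and then $\|y(u)\|^2\le L\omega$ by (2.1). By (2.5),

$$\langle J^T\mu,e+s\rangle\le(\|s\|_B+\|v\|_B)(\|e\|_B+\|s\|_B)+\sigma\|v\|\,\|e+s\|.$$

Each of $\chi$, $\|s\|_B^2$, $|v|^2$ and $\omega$ is at most $6\Omega$. Each of $\|e\|_B^2$, $\sigma\|e+s\|^2$ and $L\|e\|^2$ is $\lesssim U$. Thus $b(u)\lesssim\Omega+\sqrt{\Omega U}$. Since $\kappa\le1$ and $\kappa\Omega\lesssim\Gamma$,

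$$\kappa b(u)\lesssim\sqrt{\Gamma U}.\tag{3.5}$$

*(c) The curvature towards $x^*$.* Let $G(u)=\nabla^2\mathcal L(x(u))$, and apply Lemma 3.3 to $\varphi(t)=\kappa\mathcal L(x(u)-te(u))$. By Lemma 3.1, this segment lies in the ball defining $M$, so $|\varphi^{(q)}|\le M\|e(u)\|^q\lesssim\Lambda$. Moreover, $\varphi(1)-\varphi(0)-\varphi'(0)=\kappa b(u)$. From (3.5) we obtain

$$\kappa\langle e(u),G(u)e(u)\rangle\lesssim(\Gamma U)^{1/2}+\Lambda^{1-2\nu}(\Gamma U)^\nu.$$

Since $y=\int_0^1G(u)s\,du$ and $G(u)\succeq0$, the Cauchy–Schwarz inequality gives

$$\langle e,Ye\rangle\le\kappa\int_0^1\langle e,G(u)e\rangle\,du\le2\kappa\int_0^1\langle e(u),G(u)e(u)\rangle\,du+2\kappa\omega.$$

As $\kappa\omega\lesssim\Gamma\le\sqrt{\Gamma U}$, the proof is complete. □

**Theorem 3.1.** *Suppose that Assumptions 2.1, 3.1 and 3.2 hold. There is a constant $c$, depending only on $\beta,\theta,\eta_{\max}$, such that every iterate $x_N$ of Algorithm 2.1 with $N\ge1$ satisfies*

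$$F(x_N)-F_*\le c\,(\sigma R^2+MR^q)\times\begin{cases}N^{-2},&q=5,\\N^{-2}\ln^3(2N),&q=4,\\N^{-3/2},&q=3,\\N^{-1},&q=2.\end{cases}$$

*In particular, $F(x_N)-F_*\le c\,\sigma R^2/N^2$ if all $f_i$ are convex quadratics.*

**Proof.** By convexity and (2.2),

$$F_*\ge\lambda_k^Tf(x^*)\ge\lambda_k^Tf(x_k)+\langle B_kd_k,e_k\rangle.$$

With (2.3), this gives

$$F_k-F_*\le\pi_k+|\langle B_kd_k,e_k\rangle|=\pi_k+\sqrt{a_kZ_k}.\tag{3.6}$$

By (3.1) and Lemma 3.2, every good index $k\ge1$ therefore satisfies

$$E_k\lesssim\Gamma_{k-1}+\Gamma_k+\sqrt{\Gamma_kZ_k}.\tag{3.7}$$

The inequalities used below are homogeneous. We divide $E_k,\Gamma_k,U_k,Z_k$ by $\Lambda$ and so assume $\Lambda=1$. Fix $N$ and put

$$T=\max_{k\le N}U_k+\sum_{k<N}Z_k\ge1.$$

We first bound the errors in terms of $T$, and then bound $T$.

Let $m\ge1$ and $4m<N$. By Lemma 3.2, at least $2m+1$ of the indices $0,\dots,4m$ are good, so at least $m$ good indices lie in $(m,4m]$. Summing (3.7) over them, and using (3.1) and the Cauchy–Schwarz inequality, we get

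$$mE_{4m}\lesssim E_m+\sqrt{TE_m}\lesssim\sqrt{TE_m}.$$

Thus the numbers $\alpha_l=16^lE_{4^l}/T$ satisfy $\alpha_0\le1$ and $\alpha_{l+1}\lesssim\sqrt{\alpha_l}$ while $4^{l+1}<N$. By induction, $\alpha_l\lesssim1$. Since $E_k$ is nonincreasing,

$$E_k\lesssim\min\{1,T/k^2\},\qquad1\le k\le N.\tag{3.8}$$

For $\zeta\in\{\frac12,\nu\}$, let $S_\zeta=T^\zeta\sum_{k<N}\Gamma_k^\zeta$. Since $U_0\le2$, summing (3.4) gives

$$T\lesssim1+S_{1/2}+S_\nu.\tag{3.9}$$

Apply Hölder's inequality on each block $2^l\le k<2^{l+1}$. By (3.1) and (3.8),

$$S_\zeta\lesssim T^\zeta+T^\zeta\sum_{2^l<N}2^{l(1-\zeta)}\min\{1,4^{-l}T\}^\zeta\lesssim T^{(1+\zeta)/2}+T^{2\zeta}\sum_{\sqrt T<2^l<N}2^{l(1-3\zeta)}.$$

If $\zeta>\frac13$, the last term is $\lesssim T^{(1+\zeta)/2}\le T^{3/4}$. For $q=5,4,3,2$ we have $\nu=\frac38,\frac13,\frac14,0$, respectively. Hence (3.9) becomes

$$T\lesssim T^{3/4}+\begin{cases}0,&q=5,\\T^{2/3}\ln(2N),&q=4,\\T^{1/2}N^{1/4},&q=3,\\N,&q=2.\end{cases}$$

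Thus $T\lesssim1$, $\ln^3(2N)$, $N^{1/2}$ or $N$ in the four cases. Since $F_N-F_*\le E_N$, the theorem follows from (3.8). □

For the local rate we need one more hypothesis.

**Assumption 3.3.** Exactly one point $\lambda^*$ of the simplex satisfies $J(x^*)^T\lambda^*=0$ and $(\lambda^*)^Tf(x^*)=F_*$. The matrix $G_*=\sum_i\lambda_i^*\nabla^2f_i(x^*)$ is positive definite.

Strict complementarity is not required. The bounds on $B_k$ and the Dennis–Moré condition, which are hypotheses in [1], are conclusions of the next theorem.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1–3.3 hold with $q\ge3$, and that Algorithm 2.1 does not stop. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, $(B_k-G_*)d_k=o(\|d_k\|)$, $t_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

**Proof.** In this proof, constants may depend on the problem.

*(a) Linear convergence.* The convex function $(\lambda^*)^Tf$ lies below $F$. At $x^*$ it has value $F_*$, gradient zero and Hessian $G_*$. As the level set is compact, $\|e_k\|^2=O(F_k-F_*)$.

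Taking traces in (2.9) gives, for $N\ge n$,

$$\sum_{k<N}\|B_kd_k\|^2/a_k\le1.25(n\sigma+NL)\le2\sigma N.$$

Hence at least $N/4$ indices $k<N$ are good and satisfy $\|B_kd_k\|^2\le8\sigma a_k$. For these indices, (3.6) gives

$$F_k-F_*=O\big(\Gamma_k+\sqrt{\Gamma_k(F_k-F_*)}\big),$$

so $F_k-F_*=O(\Gamma_k)$. If also $k\ge1$, then

$$E_{k+1}\le E_k=O(\Gamma_{k-1}+\Gamma_k)=O(E_{k-1}-E_{k+1}).$$

Thus $E_{k+1}/E_{k-1}$ is at most a constant below one. At least half of these indices have the same parity, so $E_N\to0$ R-linearly.

*(b) The curvature pairs.* By (a) and (3.2), $e_k$, $\Gamma_k$ and $\tilde d_k$ tend to zero R-linearly. So do $s_k$, $\omega_k$, $\chi_k$ and $v_k$. Since $\|B_k\|\le\sigma+kL$, equation (2.5) shows the same for $J_k^T\mu_k$, and hence for $F_k-\mu_k^Tf(x_k)$.

It follows that $J(x^*)^T\mu_k$ and $F_*-\mu_k^Tf(x^*)$ tend to zero R-linearly. By Hoffman's theorem [18], the distance to a nonempty polyhedron is at most a constant times the residual of its defining system. Therefore $\mu_k\to\lambda^*$ R-linearly, and

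$$\|y_k-G_*s_k\|\le\varepsilon_k\|s_k\|\quad\text{with}\quad\sum_k\varepsilon_k<\infty.$$

*(c) The matrices.* Following [16], put $\hat B_k=G_*^{-1/2}B_kG_*^{-1/2}$, $\hat s_k=G_*^{1/2}s_k$ and $\psi_k=\operatorname{tr}\hat B_k-\ln\det\hat B_k\ge n$. Let

$$m_k=\frac{\langle\hat s_k,\hat B_k\hat s_k\rangle}{\|\hat s_k\|^2},\qquad h_k=\frac{\|\hat B_k\hat s_k\|^2}{\langle\hat s_k,\hat B_k\hat s_k\rangle}\ge m_k.$$

By (b) and Lemma 2.2, for large $k$,

$$\frac{\omega_k}{\|s_k\|_{B_k}^2}=\frac{1+O(\varepsilon_k)}{m_k},\qquad\psi_{k+1}-\psi_k\le\xi_k(1-h_k)-\ln\rho_k+O(\varepsilon_k).$$

There are three cases for large $k$.

- If $\kappa_k<1$, then $\rho_k\ge10$ and $\psi_{k+1}-\psi_k\le1-\ln10+o(1)<-1$.
- If $\kappa_k=1$ and $\xi_k<1$, then $\rho_k=0.2$ and $h_k\ge5-o(1)$. Hence $\psi_{k+1}-\psi_k\le-3.2+\ln5+o(1)<-1$.
- If $\kappa_k=\xi_k=1$, then $\psi_{k+1}-\psi_k\le-(h_k-m_k)-(m_k-1-\ln m_k)+O(\varepsilon_k)$.

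Summation shows that $\psi_k$ is bounded, and hence so are $B_k$ and $B_k^{-1}$. It also shows that the first two cases occur finitely often, and that $m_k,h_k\to1$. Therefore

$$\|(\hat B_k-I)\hat s_k\|^2/\|\hat s_k\|^2=m_kh_k-2m_k+1\to0,$$

which proves $(B_k-G_*)d_k=o(\|d_k\|)$.

*(d) The direction.* Since $\rho_k\to1$ and $\tau_k\ge1/(6\rho_k)$, we have $d_k\to0$. Then (2.2) and the uniqueness of $\lambda^*$ give $\lambda_k\to\lambda^*$.

Put $w_k=e_k+d_k$ and $\delta_k=\|e_k\|+\|d_k\|$. By (2.2), (c) and Taylor expansion,

$$G_*w_k+J(x^*)^T(\lambda_k-\lambda^*)=o(\delta_k),\qquad\ell_k(d_k)-f(x^*)=J(x^*)w_k+O(\delta_k^2).$$

Each multiplier is supported on maximal components, so $(\lambda_k-\lambda^*)^T(\ell_k(d_k)-f(x^*))\ge0$. Multiplying the first equation by $w_k$ now gives $\langle w_k,G_*w_k\rangle\le o(\delta_k^2)$. Hence $\|e_k+d_k\|=o(\|e_k\|)$.

*(e) The unit step.* Let $v,\mu$ be given by (2.4) with $s=d_k$. The same support property gives $(\mu-\lambda_k)^T(J_kv+\frac32r_k(d_k))\ge0$. By (2.2) and (2.5), this means

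$$|v|_k^2\le\tfrac32(\mu-\lambda_k)^Tr_k(d_k).$$

Since $r_k(d_k)=O(\|d_k\|^2)$, we get $v\to0$. The optimality conditions of (2.4) then give $\mu\to\lambda^*$, and the same inequality yields $|v|_k^2=o(\|d_k\|^2)$. By (2.7) and (c),

$$F(x_k+d_k+v)\le F_k-a_k+\tfrac34\langle d_k,G_*d_k\rangle+o(\|d_k\|^2)=F_k-\tfrac14a_k+o(a_k).$$

As $\beta<\frac14$, the test (2.6) holds with $t=1$ for large $k$. Then $e_{k+1}=e_k+d_k+v=o(\|e_k\|)$. □

## 4. Examples

We report no numerical experiments. The two examples below can be checked by hand.

**Example 4.1 (the order $N^{-2}$ is sharp).** We adapt Nesterov's chain function [8, Section 2.1] to the level-set radius $R$. Let $p=1$, $n=4N$, start at the origin, and take

$$f_1(u)=\frac12\Big[\Big(1-\frac{u_1}{\sqrt n}\Big)^2+\sum_{j=1}^{n-1}(u_j-u_{j+1})^2+u_n^2\Big].$$

We may use $L=4$, $\sigma=12$, $q=5$ and $M=0$. On the level set $|u_j|\le\sqrt n$ for all $j$, so $D\le2n$ and $R\le9N$.

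By induction, $x_k$ and the range of $B_k-\sigma I$ lie in the span of the first $2k$ coordinate vectors. By the Cauchy–Schwarz inequality, the minimum of $f_1$ on the span of the first $m$ coordinate vectors is $n/(2(n+m))$. Hence

$$F_N-F_*\ge\frac13-\frac14=\frac1{12},\qquad\text{while}\qquad\frac{\sigma R^2}{N^2}\le972.$$

For $q=5$, the bound of Theorem 3.1 is therefore attained up to a constant factor.

**Example 4.2 (the update is needed).** Omit Step 4, so that $B_k=\sigma I$. Let $n=p=1$, $f_1(u)=\sigma u^2/(8N)$ and $x_0=1$. Every unit step is accepted with zero correction, so $x_N=(1-\frac1{4N})^N\ge\frac34$. Since $R\le3$,

$$F_N-F_*\ge\frac{\sigma R^2}{144N}.$$

Thus uniform bounds on the matrices, as assumed in [1], cannot by themselves give the accelerated rate.

## 5. Conclusions

We have shown that a damped BFGS method, updated with the multipliers of its second-order correction, solves convex minimax problems at the rate $O(N^{-2})$ without extrapolation. The result requires $C^5$ functions, a known Lipschitz bound for their gradients and a compact level set. With step halving, the method solves at most six quadratic programs per iteration on average. It is also Q-superlinearly convergent under Assumption 3.3. We do not know whether the rates for $q\le4$ are sharp, or whether the unmodified algorithm of [1] has an accelerated rate.
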